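# A short proof of the maximality of the local convex envelope for minimal partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chambolle, Cremers and Pock showed that, among local convex relaxations of the perimeter of a partition with nonnegative even integrand, the one given by paired calibrations is the largest. We prove this by testing the integrand on one flat box. The proof needs only lower semicontinuity of the integrand, and does not require the relaxation to be exact on partitions. We also give one explicit competitor which shows that two weaker relaxations fail at the planar 120° triple junction.

## 1 Introduction

### 1.1 Contribution

We give a simpler proof of the central result of Chambolle, Cremers and Pock on minimal partitions [4, Prop. 3.3]. It identifies the tightest convex relaxation of the perimeter in a natural class of integral functionals. The dual variables of this relaxation are the paired calibrations of Lawlor and Morgan [7] and Brakke [2].

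The proof in [4] first reduces to one-homogeneous integrands. It then evaluates the functional exactly on a ball and on its two halves, and solves the resulting linear system to isolate the energy of the equatorial disc. A blow-up gives the integrand on elementary jumps, and two Legendre–Fenchel transforms conclude.

We replace these steps with one inequality. If the integrand had an affine minorant whose slope violated the calibration constraint, then a flat enough box would have more energy than perimeter. The flat box is the classical "pillbox" used to derive jump conditions in continuum physics. The only convex duality needed, which also underlies [4], is that a closed convex function is the supremum of its affine minorants.

We know of no other proof of the full statement, in which the integrand may depend on the point. Lellmann and Schnörr [9] extend the relaxation to all metrics on the labels, working with homogeneous, isotropic integrands independent of the point. Laude et al. [6] start from prescribed values of the integrand on rank-one matrices. Carioni and Pluda [3, Prop. 4.7] quote the result from [4].

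We also shorten the proof of the companion result [4, Prop. 5.1], that the relaxations of Zach et al. [12] and Lellmann et al. [8] fail at a triple junction. (See [10] for a survey of all three relaxations.) In [4], the first is treated by mollification and gluing. The second is treated by ruling out a calibration, without an explicit competitor. Here one polygonal construction serves for both.

### 1.2 Representation of the problem

Let $\Omega\subset\mathbb R^d$ be a bounded open set, $d\ge1$, and let $f_1,\dots,f_k$ be the canonical basis of $\mathbb R^k$, $k\ge2$. A partition $(E_i)_{i=1}^k$ of $\Omega$ is encoded by the function $\mathbf v$ equal to $f_i$ on $E_i$. Partitions of finite perimeter and their relaxed counterparts form the sets

$$\mathcal S^0=BV(\Omega;\{f_1,\dots,f_k\}),\qquad \mathcal S=BV(\Omega;\operatorname{conv}\{f_1,\dots,f_k\}).$$

Put

$$\mathcal F(\mathbf v)=\frac12\sum_{i=1}^k\int_\Omega|Dv_i|.$$

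The partition energy $\mathcal J$ equals $\mathcal F$ on $\mathcal S^0$ and $+\infty$ elsewhere. The question is to find the largest functional $\int_\Omega\Phi(x,D\mathbf v)$ below $\mathcal J$, with $\Phi(x,\cdot)$ nonnegative, even and convex.

### 1.3 Outline

Section 2 recalls the textbook facts we use. Section 3 proves the main result, Proposition 3.1, and records estimates for the optimal integrand. Section 4 treats the triple junction, and Section 5 weighted interfaces. No result of [4] is assumed. The numerical and algorithmic parts of that paper, and its estimates for the nonlocal convex envelope, are not discussed.

## 2 Preliminaries

### 2.1 Functions with bounded variation

A matrix $\mathbf p\in\mathbb R^{k\times d}$ has rows $p_1,\dots,p_k\in\mathbb R^d$. We write $\mathbf q\cdot\mathbf p=\sum_iq_i\cdot p_i$ and $|\mathbf p|^2=\mathbf p\cdot\mathbf p$.

By an *integrand* we mean a lower semicontinuous function $\Phi:\Omega\times\mathbb R^{k\times d}\to[0,+\infty]$ such that each $\Phi(x,\cdot)$ is convex and even. This includes the finite, continuous integrands of [4]. The recession function is $\overline\Phi(x,\mathbf p)=\lim_{t\to\infty}\Phi(x,t\mathbf p)/t$. If $\Phi(x,0)=0$, the quotient is nondecreasing in $t$, so that

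$$\overline\Phi(x,\pm\mathbf p)\ \ge\ \Phi(x,t\mathbf p)/t\qquad\text{for all }t>0.\tag{1}$$

For $\mathbf v\in BV(\Omega;\mathbb R^k)$, with Lebesgue decomposition $D\mathbf v=\nabla\mathbf v\,dx+D^s\mathbf v$, one sets as usual

$$\int_\Omega\Phi(x,D\mathbf v)=\int_\Omega\Phi(x,\nabla\mathbf v)\,dx+\int_\Omega\overline\Phi\Big(x,\frac{D^s\mathbf v}{|D^s\mathbf v|}\Big)\,d|D^s\mathbf v|.\tag{2}$$

We will use that a proper, convex, lower semicontinuous function on $\mathbb R^N$ is the supremum of its affine minorants [11, Thm. 12.1]. Section 4 also uses the co-area formula [5]: for $u$ locally Lipschitz in an open set $B\subset\mathbb R^2$,

$$\int_B|\nabla u|\,dx=\int_{\mathbb R}\mathcal H^1(B\cap\{u=s\})\,ds.\tag{3}$$

### 2.2 Caccioppoli partitions

If $\mathbf v\in\mathcal S^0$, then $D\mathbf v$ is carried by the jump set $J_{\mathbf v}$. Its density with respect to $\mathcal H^{d-1}$ is $(\mathbf v_+-\mathbf v_-)\otimes\nu_{\mathbf v}$, where $\nu_{\mathbf v}$ is a unit normal and the traces $\mathbf v_\pm$ are two distinct basis vectors [1, Sec. 4.4]. Hence $\mathcal J(\mathbf v)=\mathcal H^{d-1}(J_{\mathbf v})$, and (2) reads

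$$\int_\Omega\Phi(x,D\mathbf v)=\int_\Omega\Phi(x,0)\,dx+\int_{J_{\mathbf v}}\overline\Phi\big(x,(\mathbf v_+-\mathbf v_-)\otimes\nu_{\mathbf v}\big)\,d\mathcal H^{d-1}.\tag{4}$$

## 3 Minimal partitions

### 3.1 The local convex envelope

Following [4], define

$$K=\{\mathbf q\in\mathbb R^{k\times d}:\ |q_i-q_j|\le1\ \text{ for all }i,j\},$$

$$\Psi(\mathbf p)=\sup_{\mathbf q\in K}\mathbf q\cdot\mathbf p,\qquad J(\mathbf v)=\int_\Omega\Psi(D\mathbf v).$$

Since $0\in K=-K$, the support function $\Psi$ is an integrand, and $\overline\Psi=\Psi$.

**Proposition 3.1.** *We have $J=\mathcal J$ on $\mathcal S^0$. If $\Phi$ is any integrand (nonnegative, lower semicontinuous, convex and even in $\mathbf p$) such that*

$$\int_\Omega\Phi(x,D\mathbf v)\le\mathcal J(\mathbf v)\qquad\text{for all }\mathbf v\in\mathcal S^0,\tag{5}$$

*then $\Phi(x,\mathbf p)\le\Psi(\mathbf p)$ for all $x$ and $\mathbf p$. Thus $J$ is the largest functional of the form (2) below $\mathcal J$, and in particular the largest which equals $\mathcal J$ on $\mathcal S^0$.*

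*Proof.* For $i\ne j$ and $|\nu|=1$,

$$\Psi((f_i-f_j)\otimes\nu)=\sup_{\mathbf q\in K}(q_i-q_j)\cdot\nu=1,$$

the supremum being reached at $\mathbf q=f_i\otimes\nu$. By (4), $J=\mathcal J$ on $\mathcal S^0$.

Let $\Phi$ satisfy (5). Taking $\mathbf v$ constant shows that the open set $\{\Phi(\cdot,0)>0\}$ is negligible, hence empty. Fix $x_0\in\Omega$ and an affine minorant $\mathbf p\mapsto c+\mathbf q\cdot\mathbf p$ of $\Phi(x_0,\cdot)$. Then $c\le0$. It suffices to show that $\mathbf q\in K$, for then every such minorant lies below $\Psi$, and so does their supremum $\Phi(x_0,\cdot)$.

If $\mathbf q\notin K$, there are $i\ne j$, a unit vector $\nu$ and a number $\lambda$ with

$$\mathbf q\cdot\mathbf a>\lambda>1,\qquad\text{where }\mathbf a=(f_i-f_j)\otimes\nu.$$

Fix $t>0$ so large that $c+t\,\mathbf q\cdot\mathbf a>\lambda t$. Then $\Phi(x,t\mathbf a)>\lambda t$ at $x_0$, hence on a neighborhood $U\subset\Omega$ of $x_0$. By (1), $\overline\Phi(x,\pm\mathbf a)\ge\lambda$ on $U$.

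Take a rectangular box $Q\subset\subset U$, of thickness $h$ in the direction $\nu$ and of side $r$ in the other $d-1$ directions. Let $\mathbf v=f_i$ in $Q$ and $\mathbf v=f_j$ outside. On the two faces normal to $\nu$, the density of $D\mathbf v$ is $\pm\mathbf a$. Keeping only these faces in (4), we obtain

$$2\lambda r^{d-1}\ \le\ \int_\Omega\Phi(x,D\mathbf v)\ \le\ \mathcal H^{d-1}(\partial Q)\ =\ 2r^{d-1}+2(d-1)r^{d-2}h.\tag{6}$$

As $\lambda>1$, this is false for $r$ fixed and $h$ small. □

**Remark 3.2.** The integrand $\Psi$ takes the value $+\infty$, but admitting only finite, continuous integrands leads to the same envelope. Indeed, $K$ is invariant under adding one vector to all the rows. So the support function $\Psi_n$ of the compact set $K\cap\{|q_1|\le n\}$ is

$$\Psi_n(\mathbf p)=\Psi_0(\mathbf p)+n\Big|\sum_ip_i\Big|.$$

These finite, continuous integrands increase to $\Psi$, and equal $\Psi$ when $\sum_ip_i=0$. Their functionals therefore all coincide with $J$ on $\mathcal S$, and increase to $J$ on $BV(\Omega;\mathbb R^k)$.

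### 3.2 Estimates for $\Psi$

The next section needs the first, elementary inequality below. The other two, with their proof, are those of [4, Lemma 3.4]. We include them to complete the comparison.

**Lemma 3.3.** *If $\sum_ip_i=0$, then*

$$\frac{|\mathbf p|}{\sqrt2}\ \le\ \frac12\sum_i|p_i|\ \le\ \Psi(\mathbf p)\ \le\ \frac{k-1}{k}\sum_i|p_i|.\tag{7}$$

*Otherwise $\Psi(\mathbf p)=+\infty$.*

*Proof.* Let $m=\frac12\sum_i|p_i|$. From $|p_i|\le\sum_{j\ne i}|p_j|$ we get $|p_i|\le m$, so $|\mathbf p|^2\le m\sum_i|p_i|=2m^2$. The second inequality holds because $K$ contains every $\mathbf q$ whose rows have length at most $1/2$. For the third, let $\bar q$ be the mean of the rows of $\mathbf q\in K$. Then $\mathbf q\cdot\mathbf p=\sum_i(q_i-\bar q)\cdot p_i$, and $|q_i-\bar q|\le\frac1k\sum_j|q_i-q_j|\le\frac{k-1}k$. The last assertion follows from Remark 3.2. □

## 4 Comparison with other relaxations

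The relaxation of [12], in its isotropic form, is $\mathcal F$. That of [8] is $\mathcal F_L(\mathbf v)=\frac1{\sqrt2}\int_\Omega|D\mathbf v|$. Both equal $\mathcal J$ on $\mathcal S^0$, and (7) gives

$$\mathcal F_L\le\mathcal F\le J\qquad\text{on }\mathcal S.\tag{8}$$

So a competitor which beats a partition for $\mathcal F$ also beats it for $\mathcal F_L$.

Let $d=2$, $k=3$, and let $\Omega$ be a bounded Lipschitz open set containing $0$. Take unit vectors $e_1,e_2,e_3\in\mathbb R^2$ with sum zero, and let $E_i$ be the open $120^\circ$ sector bisected by $e_i$. The triple junction is the partition $\bar{\mathbf v}$ equal to $f_i$ on $E_i\cap\Omega$.

It minimizes $J$ for its boundary values, by the classical calibration $q_i=e_i/\sqrt3$ of [7, 2]. Indeed, $q_i-q_j$ is the unit normal pointing from $E_j$ into $E_i$. Hence $\mathbf q\in K$, and every $\mathbf w\in BV(\Omega;\mathbb R^3)$ with the same trace as $\bar{\mathbf v}$ satisfies

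$$J(\mathbf w)\ge\mathbf q\cdot D\mathbf w(\Omega)=\mathbf q\cdot D\bar{\mathbf v}(\Omega)=J(\bar{\mathbf v}).$$

**Proposition 4.1.** *There is $\mathbf v\in\mathcal S$, equal to the triple junction $\bar{\mathbf v}$ outside a compact subset of $\Omega$, such that*

$$\mathcal F_L(\mathbf v)\le\mathcal F(\mathbf v)<\mathcal F(\bar{\mathbf v})=\mathcal F_L(\bar{\mathbf v}).$$

*Hence $\bar{\mathbf v}$ minimizes neither $\mathcal F$ nor $\mathcal F_L$ for its boundary values.*

*Proof.* After a dilation, $\Omega$ contains the closure of the disc $B=B(0,8)$. Throughout, $\{i,j,l\}=\{1,2,3\}$. The interface between $E_i$ and $E_j$ meets $\partial B$ at $b_l=-8e_l$, and

$$|e_i-e_j|=\sqrt3,\qquad|e_i-b_l|=\sqrt{1-8+64}=\sqrt{57}.$$

Consider the three-pointed star formed by the triangle $T=e_1e_2e_3$ and the three triangles $T_l=e_ie_jb_l$ erected on its sides. Define $\mathbf v$ as follows.

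- On $T$, $\mathbf v(x)$ is the triple of barycentric coordinates of $x$.
- On $T_l\setminus\{b_l\}$, $\mathbf v$ is constant along each segment joining a point of $[e_i,e_j]$ to $b_l$.
- Outside the star, $\mathbf v=\bar{\mathbf v}$.

The star contains the interfaces of $\bar{\mathbf v}$ in $B$. Each of its six sides $[e_i,b_l)$ lies in $E_i$, and there $\mathbf v=f_i=\bar{\mathbf v}$. So $\mathbf v$ is locally Lipschitz in $B$, and agrees with $\bar{\mathbf v}$ near every point of $\partial B\setminus\{b_1,b_2,b_3\}$.

For $0<s<1$, the level set $\{v_i=s\}$ is a broken line made of three segments. The middle one crosses $T$ from $se_i+(1-s)e_j$ to $se_i+(1-s)e_l$, and has length $(1-s)\sqrt3$. The other two join these points to $b_l$ and $b_j$ respectively. Each has length at most $\sqrt{57}$, by convexity of the distance. By (3),

$$\int_B|\nabla v_i|\,dx\ \le\ 2\sqrt{57}+\frac{\sqrt3}2\ <\ 15.1+0.9\ =\ 16\ =\ \int_B|D\bar v_i|.$$

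In particular $\mathbf v\in W^{1,1}(B;\mathbb R^3)$. Its inner and outer traces on $\partial B$ agree, so $\mathbf v\in\mathcal S$ and $|D\mathbf v|(\partial B)=0$. Summing over $i$ gives $\mathcal F(\mathbf v)<\mathcal F(\bar{\mathbf v})$, and (8) completes the proof. □

**Remark 4.2.** The idea of shortening the level lines near the junction and applying the co-area formula comes from [4]. The star replaces the mollification and gluing used there, and (8) makes a separate argument for $\mathcal F_L$ unnecessary.

## 5 Extension to more general partition problems

Let $(\sigma_{i,j})$ be a metric on $\{1,\dots,k\}$, and let $\mathcal J_\sigma$ be the partition energy which weights the interface between labels $i$ and $j$ by $\sigma_{i,j}$. As in [4, Sec. 6.1] and [9], let $\Psi_\sigma$ be the support function of

$$K_\sigma=\{\mathbf q\in\mathbb R^{k\times d}:\ |q_i-q_j|\le\sigma_{i,j}\ \text{ for all }i,j\},$$

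and put $J_\sigma(\mathbf v)=\int_\Omega\Psi_\sigma(D\mathbf v)$. That $\Psi_\sigma$ gives each interface its correct weight, for every metric, is shown in [9].

**Proposition 5.1.** *For every metric $\sigma$, Proposition 3.1 holds with $\mathcal J_\sigma,\Psi_\sigma,J_\sigma$ in place of $\mathcal J,\Psi,J$.*

*Proof.* Let $i\ne j$ and $|\nu|=1$. By the triangle inequality, the matrix with rows $q_l=\sigma_{l,j}\nu$ belongs to $K_\sigma$. It follows that $\Psi_\sigma((f_i-f_j)\otimes\nu)=\sigma_{i,j}$, and (4) gives $J_\sigma=\mathcal J_\sigma$ on $\mathcal S^0$.

In the proof of maximality, a slope $\mathbf q\notin K_\sigma$ now yields $\mathbf q\cdot\mathbf a>\lambda>\sigma_{i,j}$. The upper bound in (6) is multiplied by $\sigma_{i,j}$, and letting $h\to0$ gives the contradiction $\lambda\le\sigma_{i,j}$. □
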